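# When is the input bias irrelevant? The storage capacity of perceptrons with very weakly and very strongly biased patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the storage capacity, at zero stability, of a perceptron with $N$ real couplings and no threshold. The inputs have independent $\pm1$ components whose mean $m\ge0$ may depend on $N$ in any way. The outputs are independent and have a fixed mean $0<m'<1$. We prove that the capacity converges to Gardner's value if and only if $m\sqrt N\to\infty$ and $N(1-m)/2-\ln N\to\infty$, and we calculate both crossovers. In the second crossover the capacity stays random. The limiting probability of storage then jumps twice, at Cover's value 2 and at Gardner's value. The main tool is a procedure that turns approximate solutions of sparse random systems into exact ones.

## I. Introduction

The number of random associations that a perceptron can store depends on their statistics. For unbiased outputs and inputs in general position it is $2N$ [1]. For biased patterns Gardner found a larger value [2]. Berg and Engel [3] separated the bias $m$ of the inputs from the bias $m'$ of the outputs. Their replica calculation shows that any non-zero $m$ can be scaled away, because a weak magnetisation of the couplings supplies the required threshold.

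This conclusion must fail at both ends of the interval. At $m=0$ no threshold can be generated, and at $m=1$ all inputs coincide. We ask how close to the ends it remains true, and what replaces it there. We answer this for the storage problem with one formula, valid for every sequence $m=m_N$. Near $m=1$ it shows that a single training example can lower the capacity per coupling by a finite amount, even when no input occurs with both outputs.

Several dense cases are known rigorously. The value 2 holds for unbiased binary inputs [4] and for independent components with a fixed symmetric law [5]. The Gaussian problem with biased outputs is treated in [6,7]. Universality theorems such as [8,9] assume moment or tail bounds which fail when only about $\ln N$ components of a pattern differ from the rest. Lindeberg's method does reach sparse matrices [10], but it controls only the energy per coupling, and so cannot distinguish no errors from $o(N)$ errors. The usual way of closing this gap is to show that kernel vectors are spread out in the Euclidean sense, and that property can fail for sparse matrices [11]. The closest sparse results known to us concern rank: a square Bernoulli matrix becomes invertible when its empty rows and columns disappear [12]. That analogy suggests the scale $\ln N$, but gives neither the capacity nor the jump at 2.

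We obtain approximate solutions from Gordon's inequality [13] and Lindeberg's method, and then make them exact. The local part of the correction adapts expansion arguments from coding and sparse recovery [14,15]. The global part uses the division into concentrated and spread vectors of [16], in a norm suited to sparse matrices.

## II. Calculation of the storage capacity

Fix $m'\in[0,1)$ and let $m=m_N\in[0,1]$. Negative values reduce to these by changes of sign. The components $\xi_i^\mu=\pm1$ have mean $m$, the outputs $\sigma^\mu=\pm1$ have mean $m'$, and all are independent. A vector $J\in\mathbb R^N$ *stores* pattern $\mu$ if $\sigma^\mu J\cdot\xi^\mu>0$. Let $p^*$ be the least $p$ for which no $J$ stores the first $p$ patterns.

We call a component equal to $-1$ a *defect*, and the input $\mathbf 1=(1,\dots,1)$ the *prototype*. Let $T_\pm$ be the first $\mu$ with $\xi^\mu=\mathbf 1$ and $\sigma^\mu=\pm1$. Put

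$$a=\frac{1-m}2,\qquad c=aN,\qquad v=c(1-a),\qquad b_N=\frac{m\sqrt N}{\sqrt{1-m^2}}\in[0,\infty].$$

Thus $c$ is the mean number of defects per pattern. For $m<1$ the matrix $Z_{\mu i}=(\xi_i^\mu-m)/(2\sqrt v)$ has centred entries of variance $1/N$, bounded by $1/\sqrt v$, and

$$\frac{J\cdot\xi^\mu}{2\sqrt v}=(ZJ)_\mu+\frac{b_N}N\sum_iJ_i .\tag{1}$$

With $z$ standard Gaussian and $\sigma$ an independent output, define

$$Q(t)=\mathbb E\,(z-\sigma t)_+^2,\qquad \gamma_c(b)=\max_{|r|\le1}\frac{1-r^2}{Q(br)},\qquad \gamma_c(\infty)=\gamma_G=\frac1{\min_tQ(t)} .\tag{2}$$

Here $\gamma_G$ is Gardner's capacity. The function $Q$ is strictly convex, with $Q(0)=1/2$ and $Q'(0)=-m'\sqrt{2/\pi}$. Substituting $t=br$ shows that $\gamma_c$ is continuous on $[0,\infty]$. For $m'>0$ it increases strictly from 2 to $\gamma_G$, and for $m'=0$ it equals 2.

**Theorem.** *For fixed $m'\in[0,1)$ and every sequence $m_N\in[0,1]$,*

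$$\frac{p^*}{\min\{\,\gamma_c(b_N)N,\ \max(2N,T_-),\ \max(T_+,T_-)\,\}}\longrightarrow1\quad\text{in probability.}\tag{3}$$

We write "whp" for "with probability tending to one". The theorem rests on two propositions, whose proofs are completed in Section IV. Both concern the first $p=\lfloor\gamma N\rfloor$ patterns, with $\gamma>0$ fixed. Both assume $c\ge0.9\ln N$ and $b_N\to b\in[0,\infty]$.

**Proposition 1.** *If $\gamma<\gamma_c(b)$, whp some $J$ stores all patterns whose input is not the prototype. If $b=\infty$, it can be chosen with $\sum_iJ_i>0$. If $b=\infty$ and $\gamma<2$, it can also be chosen with $\sum_iJ_i<0$.*

**Proposition 2.** *(i) If $\gamma>\gamma_c(b)$, whp no $J$ stores all patterns. (ii) If $m'>0$, $\gamma>2$ and $c/\ln N\to1$, whp every $J$ that stores all patterns has $\sum_iJ_i>0$.*

*Proof of the theorem.* Always $p^*\le\max(T_+,T_-)$. By passing to subsequences we may assume that $b_N\to b$, that $c-\ln N\to x\in[-\infty,\infty]$, and that $c$ stays on one side of $0.9\ln N$. Let $\pi_0=(1-a)^N$ be the probability of the prototype.

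Suppose first that $c<0.9\ln N$. Take $p=\lceil K/\pi_0\rceil=O(N^{0.9})$ with $K$ fixed. Call a defect *private* if no other of these $p$ patterns has a defect at the same site. The expected number of patterns with a defect but no private one is at most

$$p\left[(1-a+pa^2)^N-(1-a)^N\right]\le p\pi_0\left(e^{2pc^2/N}-1\right)\to0 .$$

Since $pc=o(N)$, whp some site also carries no defect. For each pattern other than the prototype, put $J_i=-\sigma^\mu$ at one private defect. Use the unused site to make $\sum_iJ_i=\pm1$, and set the other couplings to zero. The fields are then $\pm1+2\sigma^\mu$, and the prototype gets whichever sign we choose. Since $\max(T_+,T_-)\le p$ with probability at least $1-2e^{-K(1-m')/2}$, letting $K\to\infty$ gives $p^*=\max(T_+,T_-)=o(N)$ whp.

Now let $c\ge0.9\ln N$. If $x=+\infty$, then $T_\pm/N\to\infty$ in probability, and the propositions give $p^*/N\to\gamma_c(b)$. If $x=-\infty$, then $b=\infty$ and $T_\pm/N\to0$. Proposition 1 with $\gamma=1$ again gives $p^*=\max(T_+,T_-)$ whp.

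Finally let $x$ be finite, so that $b=\infty$, and fix a small $\epsilon>0$. By Proposition 2, whp $p^*\le(\gamma_G+\epsilon)N$ and $p^*\le\max((2+\epsilon)N,T_-)$. For $m'=0$ the second bound follows from the first. Conversely, let

$$p<\min\{(\gamma_G-\epsilon)N,\ \max((2-\epsilon)N,T_-),\ \max(T_+,T_-)\}.$$

If $p<T_-$, the first $p$ patterns are stored by the vector with positive sum that Proposition 1 gives at $\gamma=\gamma_G-\epsilon$. Otherwise $p<T_+$ and $p<(2-\epsilon)N$, and they are stored by the vector with negative sum at $\gamma=2-\epsilon$. ∎

We next prove approximate versions of the propositions, which require only $c\to\infty$. Let $A$ be $Z$ or its transpose. Its rows $e\in\mathcal E$ are called *equations* and its columns $j\in\mathcal V$ *variables*. Constants $C$ do not depend on $N$, and distances are Euclidean.

**Lemma 1.** *Let $c\to\infty$, and fix $K$ and $s$. Let $X\subset[-K,K]^{\mathcal V}$ be a non-random product of closed intervals. Let $I=\prod_eI_e$ be non-random, each $I_e$ being a point or a closed half-line with endpoint in $[-K,K]$. Suppose that, for independent standard Gaussian vectors $g,g'$, whp some $x\in X$ satisfies $|\sum_jx_j-sN|\le N^{3/4}$ and*

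$$g\cdot x\ \ge\ \sqrt N\,\operatorname{dist}\!\left(\|x\|_2\,g'/\sqrt N,\ I\right).\tag{4}$$

*Then for every $\zeta>0$, whp some $x\in X$ satisfies $|\sum_jx_j-sN|\le\zeta N$ and $\operatorname{dist}(Ax,I)\le\zeta\sqrt N$.*

*Proof.* Let $G$ have independent centred Gaussian entries of variance $1/N$. The convex form of Gordon's inequality [13] states that, for compact convex ranges of $x$ and $u$ and continuous concave $f$,

$$\mathbb P\Big(\min_x\max_u\,[u\cdot Gx+f(u)]>h\Big)\le2\,\mathbb P\Big(\min_x\max_u\Big[\frac{\|x\|_2\,g'\cdot u-\|u\|_2\,g\cdot x}{\sqrt N}+f(u)\Big]\ge h\Big).$$

Let $y^0$ be the vector of endpoints of $I$. Take $f(u)=-u\cdot y^0$, and let $u$ range over the unit ball of the cone polar to $I-y^0$. The maximum on the left is then $\operatorname{dist}(Gx,I)$. By (4), letting $h\downarrow0$, whp $Gx\in I$ for some $x\in X$ with $|\sum_jx_j-sN|\le N^{3/4}$.

Take a grid of small mesh $h$ in $X$, and keep its points with $|\sum_jx_j-sN|\le\zeta N$. On this set define

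$$H_A(x)=\sum_e\psi(d_e),\qquad d_e=\operatorname{dist}((Ax)_e,I_e),\qquad \psi(d)=\frac{d^4}{1+d^2}.$$

Rounding the Gaussian solution, and using the bounded moments of $\|G\|$, gives $\mathbb E\min H_G\le Ch^2N+o(N)$. The free energy $F=-\beta^{-1}\ln\sum_xe^{-\beta H_A(x)}$ differs from $\min H_A$ by at most $C_hN/\beta$. It is three times continuously differentiable, and

$$|\partial^3F/\partial A_{ej}^3|\le C_\beta\langle(1+d_e)^3\rangle,$$

where the brackets denote the Gibbs average. The factor $e^{-\beta\psi(d_e)}$ decreases with $d_e$. By Chebyshev's association inequality, removing it from the Gibbs weight can only increase this average. The resulting measure does not involve row $e$. For fixed $x$, the sum $\sum_{k\ne j}A_{ek}x_k$ has bounded fourth moment, also when some entries are Gaussian.

Now replace the entries of $G$ by those of $A$ one at a time. The first two moments agree, so by Taylor's formula each replacement changes $\mathbb EF$ by at most $C_\beta/(N\sqrt v)$. The total change is $O(N/\sqrt v)=o(N)$. Letting $\beta\to\infty$ after $N\to\infty$ gives $\limsup\mathbb E\min H_A/N\le Ch^2$.

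Hence $\min H_A\le hN$ with probability at least $1-Ch-o(1)$. Since $d^2\le\sqrt h+(1+h^{-1/2})\psi(d)$, the minimiser then has $\sum_ed_e^2\le C\sqrt hN$. Let $h\to0$. ∎

We apply the lemma conditionally on the outputs, whose sum is whp $m'p+O(N^{2/3})$.

*Approximate couplings.* In each case of Proposition 1 we can choose $r,t$ with $\gamma Q(t)<1-r^2$. For $b<\infty$ we take $t=br$. For $b=\infty$ we take $r=0$, and $t\ne0$ of the sign required for $\sum_iJ_i$.

Let $A=Z$, $s=r$ and $I_\mu=\{y:\sigma^\mu(y+t)\ge\kappa\}$. For $x_i=r+\sqrt{1-r^2}\,g_i$ and $\kappa=0$, the two sides of (4), divided by $N$, tend to $\sqrt{1-r^2}$ and $\sqrt{\gamma Q(t)}$. The strict inequality survives a small $\kappa>0$ and symmetric clipping of $g_i$ at a high level. So there are $\kappa,K>0$ such that, for every $\zeta>0$, whp there exist $J^0,y$ with

$$\|J^0\|_\infty\le K,\quad \Big|\sum_iJ_i^0-rN\Big|\le\zeta N,\quad \|ZJ^0-y\|_2\le\zeta\sqrt N,\quad \sigma^\mu(y_\mu+t)\ge\kappa .\tag{5}$$

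*Approximate dependencies.* Let $A=Z^T$ and $I=\{y\mathbf 1\}$, where $y$ is now a number. Try $x_\mu=\sigma^\mu\lambda_\mu$, where $\lambda_\mu$ is $\sigma^\mu(g_\mu-t)$ clipped to $[\kappa,K]$. Let $\lambda$ be $z-\sigma t$ clipped in the same way, and put $s=\tau=\gamma\,\mathbb E\sigma\lambda$. Condition (4) holds whp if

$$\gamma\,\mathbb Ez\lambda>\sqrt{\gamma\,\mathbb E\lambda^2+y^2}.\tag{6}$$

Put $q=-Q'(t)/2$. As $\kappa\to0$ and $K\to\infty$, we have $\mathbb E\lambda^2\to Q$, $\mathbb E\sigma\lambda\to q$ and $\mathbb Ez\lambda\to Q+tq$. There are three cases.

- **(a)** *Proposition 2(i), $b<\infty$.* Take the maximiser $r$ in (2), $t=br$ and $y=-b\tau$. Stationarity gives $bq=rQ/(1-r^2)$, so $Q+tq=Q/(1-r^2)$. The limit of (6) reduces to $\gamma>(1-r^2)/Q=\gamma_c(b)$.
- **(b)** *Proposition 2(i), $b=\infty$.* Take $y=0$. Since $q$ changes sign at the minimiser of $Q$, we can choose $t$, tending to that minimiser as the clipping is removed, so that $\tau=0$ exactly. The limit of (6) is $\gamma>\gamma_G$.
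- **(c)** *Proposition 2(ii).* Take $t=y=0$. Then $\tau>0$, and the limit of (6) is $\gamma>2$.

In each case there are $\kappa,K>0$ such that, for every $\zeta>0$, whp there exists $w^0$ with

$$\kappa\le\sigma^\mu w_\mu^0\le K,\qquad \Big|\sum_\mu w_\mu^0-\tau N\Big|\le\zeta N,\qquad \|Z^Tw^0-y\mathbf 1\|_2\le\zeta\sqrt N .\tag{7}$$

## III. Discussion

Let $m'>0$. The theorem distinguishes four regimes.

If $m\sqrt N\to b<\infty$, the capacity $p^*/N$ tends to $\gamma_c(b)<\gamma_G$. A threshold of order one now requires a mean coupling $r$ of order one. This costs the factor $1-r^2$ in (2).

If

$$m\sqrt N\to\infty\qquad\text{and}\qquad \frac{N(1-m)}2-\ln N\to\infty,\tag{8}$$

the capacity tends to $\gamma_G$, and the value of the input bias is irrelevant.

If $N(1-m)/2-\ln N\to x\in\mathbb R$, then $T_\pm/N$ converge to independent exponential variables with rates $\nu_\pm=e^{-x}(1\pm m')/2$. Equation (3) gives

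$$\mathbb P\big(\lfloor\gamma N\rfloor\text{ patterns can be stored}\big)\to
\begin{cases}
1-(1-e^{-\gamma\nu_+})(1-e^{-\gamma\nu_-}),&0<\gamma<2,\\
e^{-\gamma\nu_-},&2<\gamma<\gamma_G,\\
0,&\gamma>\gamma_G .
\end{cases}\tag{9}$$

If $N(1-m)/2-\ln N\to-\infty$, the capacity tends to zero. Whp storage fails exactly when the prototype has appeared with both outputs.

Every sequence $m_N$ has a subsequence in one of these regimes. Hence (8) is necessary as well as sufficient for $p^*/N\to\gamma_G$ in probability. For $m'=0$ its second condition alone is necessary and sufficient.

The limit law in (9) has an atom of mass $e^{-\gamma_G\nu_-}$ at $\gamma_G$. It has a second atom, of mass $e^{-2\nu_+}(1-e^{-2\nu_-})$, at 2. The reason for the second is that the field of the prototype is $\sum_iJ_i$, the same quantity that supplies the threshold in (1). One prototype with the minority output forces this threshold to have the wrong sign. The whole gain over Cover's value is then lost.

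The effect depends on the absence of an adjustable threshold. If one is added and $b_N\to\infty$, then (3) holds with the term $\max(2N,T_-)$ omitted, as shown at the end of Section IV. This covers sparse $0/1$ inputs with a threshold.

The logarithm, in turn, comes from demanding that there be no error at all. For $m\to1$, changing one coupling shifts equally the fields of all patterns without a defect at that site, and these are all but $o(N)$ of the patterns. By (5), any $\gamma<\gamma_G$ can then be reached with a vanishing fraction of errors as soon as $c\to\infty$.

## IV. Correction algorithm and exact solutions

From now on $0.9\ln N\le c\le N/2$. For an equation $e$, let $D(e)$ be the set of variables $j$ for which $A_{ej}$ comes from a defect. Write $D(B)=\bigcup_{e\in B}D(e)$. Then

$$(Ax)_e=\frac1{\sqrt v}\Big(a\sum_jx_j-\sum_{j\in D(e)}x_j\Big).\tag{10}$$

Once the sum of the variables is fixed, the equations in $B$ depend only on the variables in $D(B)$. We therefore solve a small set $B$ of bad equations directly, freeze $D(B)$, and correct the other equations by a uniformly small change.

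Whp $|D(e)|\le Cc$ for all $e$, by Chernoff's bound. Whp also $\|A\|\le C$. This follows from Theorem 5.2 of [17]: for a graph on $n$ vertices with independent edges of probability at most $d/n$, where $d\ge c_0\ln n$ and $c_0>0$ is fixed, the centred adjacency matrix whp has norm $O(\sqrt d)$.

We use the following pair of dual norms on $\mathbb R^{\mathcal E}$ and on its coordinate subspaces:

$$\|d\|_\circ=\max\Big(\frac{\|d\|_\infty}{\sqrt c},\frac{\|d\|_2}{\sqrt N}\Big),\qquad \|u\|_*=\min_{u=u'+u''}\big(\sqrt c\,\|u'\|_1+\sqrt N\,\|u''\|_2\big).$$

The two bounds above give $\|Ax\|_\circ\le C\|x\|_\infty$, or equivalently

$$\|A^Tu\|_1\le C\|u\|_* .\tag{11}$$

For $0<\epsilon<1$, call a set $B$ of equations *$\epsilon$-closed* if:

- $|D(B)|\le\epsilon N$;
- $|D(e)\cap D(B)|\le\epsilon c$ for every $e\notin B$;
- $B$ can be ordered so that each $D(e)$ meets the union of its predecessors' sets in at most $\epsilon c$ variables.

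For such a set, (10) and $\|A\|\le C$ give

$$\|(Ax)_{\mathcal E\setminus B}\|_\circ\le C\sqrt\epsilon\,\|x\|_\infty\qquad\text{if }x\text{ is supported on }D(B).\tag{12}$$

**Lemma 2.** *For every $\epsilon\in(0,1)$ there is $\rho\in(0,1/4)$ such that whp every set $B_0$ of at most $\rho N/c$ equations lies in an $\epsilon$-closed set $B$ with $|B|\le2|B_0|$.*

*Proof.* Put $\omega(S)=\sum_{e\in S}|D(e)|-|D(S)|$. Let $|S|=k\ge1$ and $y=ka\le2\rho$. Then $\omega(S)=\sum_j(Y_j-1)_+$, with independent binomial variables $Y_j$ of parameters $k,a$. Since

$$\mathbb E\,y^{-(Y_j-1)_+}\le1+\sum_{l\ge2}y/l!\le e^y,$$

we get $\mathbb P(\omega(S)>\epsilon ck/2)\le e^{Cck}y^{\epsilon ck/2}$. There are at most $(Cc/y)^k$ sets of size $k$. For small $\rho$ and large $N$, the product of these two bounds is at most $e^{-ck}$. Hence whp $\omega(S)\le\epsilon c|S|/2$ whenever $|S|\le2\rho N/c$.

Starting from $B_0$, repeatedly add an equation that violates the second condition. Each addition raises $\omega$ by more than $\epsilon c$, so a non-empty set cannot double in size. The final set $B$ satisfies the first condition if $\rho$ is small, because $|D(e)|\le Cc$.

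In any non-empty $S\subset B$, at most $2\omega(S)\le\epsilon c|S|$ pairs $(e,j)$ with $j\in D(e)$ involve a variable shared within $S$. So some equation shares at most $\epsilon c$ variables with the others. Placing it last and repeating gives the order. ∎

Call an equation *heavy* if $|D(e)|\ge\delta c$, where $\delta=1/100$, and *light* otherwise.

**Lemma 3.** *For every $\eta>0$ there are $M,\epsilon_0>0$ such that the following holds, for large $N$, with probability at least $1-\eta$. Let $B$ be any $\epsilon_0$-closed set containing all light equations. Let $d\in\mathbb R^{\mathcal E\setminus B}$ and $S\in\mathbb R$ be arbitrary, and put $\ell=\max(\|d\|_\circ,|S|/N)$. Then there is a vector $\Delta$, vanishing on $D(B)$, with*

$$\|\Delta\|_\infty\le M\ell,\qquad \sum_j\Delta_j=S,\qquad |(A\Delta)_e-d_e|\le M\ell\quad(e\notin B).$$

*If $|\mathcal V|\ge2|\mathcal E|$, we can require $(A\Delta)_e=d_e$ for all $e\notin B$.*

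*Proof.* We show that there is $\theta>0$ such that, with the stated probability,

$$\|A^Tu+s\mathbf 1\|_1+\|u\|_1\ \ge\ \theta\,(\|u\|_*+N|s|)\tag{13}$$

for all real $s$ and all $u$ supported on heavy equations. We also show that the term $\|u\|_1$ may be dropped when $|\mathcal V|\ge2|\mathcal E|$.

This suffices. For $u$ vanishing on $B$, (12) shows that deleting the coordinates in $D(B)$ from the first norm costs at most $C\sqrt{\epsilon_0}(\|u\|_*+N|s|)$. The remaining left side is the support function of the compact convex set

$$\Big\{\Big((A\Delta)_{\mathcal E\setminus B}+f,\ \sum_j\Delta_j\Big):\ \Delta|_{D(B)}=0,\ \|\Delta\|_\infty\le1,\ \|f\|_\infty\le1\Big\},$$

with $f=0$ if $\|u\|_1$ is dropped. For small $\epsilon_0$ this set therefore contains every $(d,S)$ with $\ell\le\theta/2$, and we can take $M=2/\theta$.

Normalise $\|u\|_*+N|s|=N$, and suppose that the left side of (13) is less than $\theta N$.

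*Large coordinates.* Fix a small $\epsilon$, take $\rho$ from Lemma 2, and put $L=6/\rho$. An optimal decomposition of $u$ has $\|u'\|_1\le N/\sqrt c$ and $\|u''\|_2\le\sqrt N$. Hence at most $(2/L+4/L^2)N/c\le\rho N/c$ coordinates satisfy $|u_e|>L\sqrt c$. Enclose them in an $\epsilon$-closed set $B'$. Write $u=u^1+u^2$, where $u^1$ is the restriction of $u$ to $B'$.

Go through $B'$ in its order, and give the value $-\operatorname{sgn}u_e$ to all variables of $D(e)$ not yet assigned. Set the variables outside $D(B')$ to zero. By (10), the resulting vector $x$ satisfies $u_e(Ax)_e\ge(\delta-3\epsilon)\sqrt c\,|u_e|$ on $B'$. With (12) this gives

$$\tfrac\delta2\|u^1\|_*\le u^1\cdot Ax=(A^Tu+s\mathbf 1)\cdot x-s\sum_jx_j-u^2\cdot Ax\le(\theta+C\sqrt\epsilon)N .$$

For small $\theta$ and $\epsilon$, it follows from (11) that

$$\|A^Tu^2+s\mathbf 1\|_1\le C(\theta+\sqrt\epsilon)N,\qquad \|u^2\|_*+N|s|\ge N/2,\tag{14}$$

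where $C$ does not depend on $\epsilon$ or $\theta$. Moreover $\|u^2\|_2^2=u^2\cdot(u'+u'')\le LN+\sqrt N\|u^2\|_2$. Thus $u^2$ belongs to the non-random set

$$U=\{w:\ \|w\|_1\le\theta N,\ \|w\|_2\le(1+\sqrt L)\sqrt N\}.$$

*The remaining coordinates.* Fix $w\ne0$ and $j$, and let $Y=(A^Tw)_j$. Choose $d$ with $\|d\|_\circ\le1$ and $w\cdot d=\|w\|_*$. We apply, in turn, the Marcinkiewicz–Zygmund inequality, the Cauchy–Schwarz inequality with $d_e^2A_{ej}^2\le2$, and Jensen's inequality:

$$C\,\mathbb E|Y|\ \ge\ \mathbb E\Big(\sum_ew_e^2A_{ej}^2\Big)^{1/2}\ \ge\ \sum_e|w_ed_e|\;\mathbb E\frac{A_{ej}^2}{\big(2+\sum_{k\ne e}d_k^2A_{kj}^2\big)^{1/2}}\ \ge\ \frac{\|w\|_*}{\sqrt3\,N}.$$

As $Y$ is centred, $3\,\mathbb E|Y+s|\ge\mathbb E|Y|+|s|$. Hence there is $c_1>0$, depending only on $\gamma$, with

$$\mathbb E\|A^Tw+s\mathbf 1\|_1\ge c_1(\|w\|_*+N|s|).\tag{15}$$

Let $\chi$ be a vector of independent random signs. Symmetrisation and contraction [18] give

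$$\mathbb E\sup_{w\in U,\,|s|\le1}\Big|\|A^Tw+s\mathbf 1\|_1-\mathbb E\|A^Tw+s\mathbf 1\|_1\Big|\le4\,\mathbb E\sup_{w\in U}|w\cdot A\chi|+C\sqrt N .$$

The coordinates of $A\chi$ have bounded fourth moments, and $|w\cdot A\chi|\le\|w\|_1^{1/2}\|w\|_2^{1/2}\|A\chi\|_4$. So the right side is at most $C_L\sqrt\theta N+C\sqrt N$. The supremum on the left is therefore at most $\theta^{1/4}N$, except with probability $C_L\theta^{1/4}+o(1)$.

Choose first $\epsilon$ and then $\theta$ small. This probability is then below $\eta/2$, and (14) contradicts (15). This proves (13).

*The case $|\mathcal V|\ge2|\mathcal E|$.* By (13) we need only treat normalised pairs with $\|u\|_1\ge\theta N/2$. Put $\theta_1=\theta N/(4|\mathcal E|)$ and $R=\{e:|u_e|\ge\theta_1\}$. Then

$$\theta N/4\le\sum_{e\in R}|u_e|\le N\max\big(c^{-1/2},\sqrt{|R|/N}\big),$$

so $|R|\ge\theta^2N/16$ for large $N$.

We use the Kolmogorov–Rogozin inequality [19]. A sum of independent variables lies in a given interval of length $h\ge h_0$ with probability at most $Ch/\big(h_0\sqrt{\sum_e(1-q_e)}\big)$. Here $q_e$ is the largest probability that the $e$-th term gives to an interval of length $h_0$.

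Take $h_0=\theta_1/(2\sqrt v)$. The terms $u_eA_{ej}$ with $e\in R$ have $1-q_e=a$, so the bound is at most $C_\theta h$. For fixed $h$ and large $N$ it follows that $\mathbb E\exp(-|(A^Tu)_j+s|/h)\le C_\theta h$. By independence of the columns,

$$\mathbb P\big(\|A^Tu+s\mathbf 1\|_1\le2hN\big)\le e^{2N}(C_\theta h)^{|\mathcal V|}.$$

In the norm $\|u\|_*+N|s|$, the pairs under consideration have a net of mesh $hN/C$ with at most $(C'/h)^{|\mathcal E|+1}$ elements. For small $h$, a union bound and (11) show that whp $\|A^Tu+s\mathbf 1\|_1\ge hN$ for all of them. ∎

In both proofs below the constants are chosen in the same order. We fix $\eta$, which determines $M$ and $\epsilon_0$. We then take $\epsilon\le\epsilon_0$ small, $\rho$ from Lemma 2, and $\zeta\le\epsilon\sqrt\rho/4$. The constants $C$ do not depend on $\epsilon$. Since $\eta$ is arbitrary, the conclusions hold whp.

*Proof of Proposition 1.* Start from (5). We prescribe the sum of the couplings to be $\Sigma=rN$ if $b<\infty$, and $\Sigma=tN/b_N$ if $b=\infty$. Then $\Sigma/N\to r$ and $b_N\Sigma/N\to t$.

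By Chernoff's bound a pattern is light with probability at most $e^{-0.9c}$. If $c>2\ln N$, whp there are no light patterns. Otherwise whp there are at most $N^{1/5}$. Given their sizes, the sets $D(\mu)$ are independent and uniform. A given pattern thus meets the defects of the other light patterns with probability $O(c^2N^{-4/5})$, and does so twice with probability $O(c^4N^{-8/5})$. So whp the light patterns have disjoint defect sets, and each heavy pattern has at most one defect in their union.

Let $B_0$ consist of the light patterns and those with $|(ZJ^0-y)_\mu|>\epsilon\sqrt c$. It has at most $\rho N/c$ elements. Enclose it in a set $B$ by Lemma 2. If $B$ is non-empty, then $c\le\rho N$, so $m\ge1/2$ and $|\Sigma|\le C\sqrt c$.

Change $J^0$ on $D(B)$ in two steps. First give every defect of a light pattern $\mu$ the coupling $-\sigma^\mu(|\Sigma|+1)$. Then go through the heavy patterns of $B$ in order, giving their unassigned defects the coupling $-\sigma^\mu$. Call the result $J^1$.

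Any $J$ with sum $\Sigma$ that agrees with $J^1$ on $D(B)$ has

$$J\cdot\xi^\mu=\Sigma-2\sum_{i\in D(\mu)}J_i^1\qquad(\mu\in B).\tag{16}$$

This has the correct sign for every light pattern other than the prototype. It also has the correct sign for heavy $\mu\in B$, because $-\sigma^\mu\sum_{i\in D(\mu)}J_i^1\ge(\delta-2\epsilon)c-C\sqrt c$.

Couplings are assigned to light patterns only when $c\le2\ln N$. They number at most $cN^{1/5}$ and have size $O(\sqrt c)$. They contribute $O(1)$ to each heavy coordinate of $ZJ^1$, $o(\sqrt N)$ to its Euclidean norm, and $o(N)$ to $\sum_iJ_i^1$. The remaining changes are bounded by $K+1$. By (5) and (12),

$$\|(y-ZJ^1)_{\mathcal E\setminus B}\|_\circ\le C\sqrt\epsilon,\qquad \Big|\Sigma-\sum_iJ_i^1\Big|\le C\sqrt\epsilon N .$$

Lemma 3 gives $J=J^1+\Delta$, with sum $\Sigma$ and unchanged on $D(B)$, such that $|(ZJ-y)_\mu|\le CM\sqrt\epsilon<\kappa/2$ outside $B$. By (1) and (5) these patterns are stored too. For $b=\infty$ the sum $\Sigma$ has the sign of $t$. ∎

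*Proof of Proposition 2.* Now $A=Z^T$, so the equations are the sites and the variables are the patterns. Since $\gamma>2$, we have $|\mathcal V|\ge2|\mathcal E|$. A site is light with probability at most $e^{-1.8c}$, so whp all sites are heavy.

Put $y_N=-b_N\tau$ in case (a) and $y_N=0$ in cases (b) and (c). We construct $w\ne0$ with

$$\sigma^\mu w_\mu\ge0,\qquad \sum_\mu w_\mu=\tau N,\qquad Z^Tw=y_N\mathbf 1 .\tag{17}$$

Start from (7). At most $\rho N/c$ sites have $|(Z^Tw^0)_i-y_N|>\epsilon\sqrt c$. Enclose them in a set $B$ by Lemma 2.

In case (a), $c\sim N/2$ and $B$ is empty. In the other two cases, given the total $\tau N$, equation (10) turns the condition at a site $i\in B$ into

$$\sum_{\mu\in D(i)}w_\mu=\tau c .\tag{18}$$

In case (b), $\tau=0$, and we set $w=0$ on $D(B)$.

In case (c), the number of patterns with output $+1$ and a defect at site $i$ has mean asymptotic to $\gamma c(1+m')/2$. This exceeds $\ln N$ by a constant factor larger than one. By Chernoff's bound there is $\delta'>0$ such that whp every site has at least $\delta'c$ such patterns.

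Go through $B$ in order. Give the unassigned patterns of $D(i)$ with output $-1$ the value zero. Give those with output $+1$ the common value that satisfies (18). If $\epsilon\le\delta'/2$, all values lie in $[0,2\tau/\delta']$ by induction. Indeed, the earlier ones contribute between $0$ and $\tau c$, and at least $\delta'c/2$ patterns with output $+1$ are still free.

In every case the changes on $D(B)$ are bounded independently of $\epsilon$. By (7) and (12), the remaining errors have size $\ell\le C\sqrt\epsilon$. The exact form of Lemma 3 removes them by changing the values outside $D(B)$ by at most $CM\sqrt\epsilon<\kappa$. These values keep their signs, and (17) follows.

If $J$ stores all patterns, (1) and (17) give

$$0<\frac1{2\sqrt v}\sum_\mu w_\mu\,J\cdot\xi^\mu=(y_N+b_N\tau)\sum_iJ_i .$$

In cases (a) and (b) the right side vanishes, which is a contradiction. In case (c) it forces $\sum_iJ_i>0$. ∎

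It remains to treat fields $\vartheta+J\cdot\xi^\mu$ with an adjustable threshold $\vartheta$, for $b=\infty$. The vector of case (b) has $\sum_\mu w_\mu=0$, so it still excludes storage above $\gamma_G$. The lower bound is new only when $c-\ln N$ stays bounded and the prototype needs a negative field.

For that case take $t>0$ with $\gamma Q(t)<1$, and put $\Sigma=-2tN/\sqrt c=o(N)$ and $\vartheta=2t\sqrt v-m\Sigma$. The fields are then $2\sqrt v\,((ZJ)_\mu+t)$. The prototype has field $\vartheta+\Sigma=2t(\sqrt v-2\sqrt c)$, which is negative and $O(\sqrt c)$. The proof of Proposition 1 applies, with $\vartheta+\Sigma$ replacing $\Sigma$ in (16) and in the couplings of the light patterns.

## V. Summary

We have determined the storage capacity at zero stability of a perceptron without threshold, for independent binary patterns with fixed output bias and arbitrary input bias. For $0<m'<1$, the irrelevance of the input bias found by Berg and Engel holds for the capacity exactly when $m\sqrt N\to\infty$ and $N(1-m)/2-\ln N\to\infty$.

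The two ends of this range behave differently. At weak bias the capacity is deterministic and moves continuously from Cover's value to Gardner's. At strong bias it is decided by the first occurrences of a single input pattern, and its limit law has atoms at both values.

Our results concern storage only, and the constants in the proofs depend on $m'$. They do not cover the joint limit $m=m'\to1$ that arises in attractor networks, where the number of patterns per coupling may diverge with $N$.
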